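# Optimal Estimation of the Lyapunov Spectrum of Generic Periodic Autoregressions by Local Polynomial Fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyapunov exponents describe how nearby trajectories of a nonlinear time series diverge. We study their estimation for a first-order Markov series in $\mathbb R^d$ whose conditional mean is periodic and $s$ times continuously differentiable, $s\ge 2d+8$. The noise law is unknown, with exponential tails and a smooth positive density modulo one. For mean functions in an open dense set, we determine the local minimax rate of every exponent $\lambda_1\ge\dots\ge\lambda_d$. It is $n^{-1/2}$ for $\lambda_1,\dots,\lambda_{d-2}$, it is $n^{-s/(2s+1)}$ for $\lambda_{d-1}$, and it is $n^{-(s-1)/(2s+1)}$ for $\lambda_d$. Thus the points where the map folds slow down the last two exponents and no others. Products of local polynomial derivative estimates attain all of these rates and are asymptotically normal.

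*Abbreviated title.* Estimating the Lyapunov spectrum.

*AMS 2020 Subject Classification.* Primary 62G08. Secondary 62M10, 37H15.

*Key words and phrases.* Asymptotic normality, local polynomial fitting, Lyapunov exponents, minimax rates.

## 1 Introduction

Masry and Fan (1993) proved the joint asymptotic normality of local polynomial derivative estimators for mixing processes, and Masry (1996) obtained uniform rates in several dimensions. One stated motivation of Masry and Fan was the divergence of nonlinear time series. Divergence is measured by the Lyapunov exponents, which are the growth rates of long products of derivatives. A positive largest exponent is the usual definition of chaos, and the full spectrum enters the formulas for entropy and dimension (Eckmann and Ruelle (1985)).

The natural estimator multiplies estimated Jacobians along the observed path. Ellner, Gallant, McCaffrey and Nychka (1991) and McCaffrey, Ellner, Gallant and Nychka (1992) studied its convergence for the largest exponent. Whang and Linton (1999) obtained root-$n$ normality in one scenario, and a slower rate in the scenario more relevant to chaos. Shintani and Linton (2003, 2004) obtained tests from products whose length is of smaller order than the sample size. These papers do not determine the best possible accuracy for the spectrum.

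We formulate the problem as follows. We observe a stationary Markov series $Y_0,\dots,Y_{2n}$ in $\mathbb R^d$ with

$$Y_t=F(X_t)+\varepsilon_t,\qquad X_t=Y_{t-1}\bmod 1\in\mathbb T^d,\qquad E(\varepsilon_t\mid Y_{t-1})=0. \tag{1.1}$$

Periodicity removes boundary and tail effects. Write $\sigma_1\ge\dots\ge\sigma_d$ for singular values. For a matrix function $B$ on $\mathbb T^d$, put

$$\Lambda_k(B)=\lim_{n\to\infty}\frac1n\sum_{i=1}^k\log\sigma_i\big(B(X_n)\cdots B(X_1)\big),\qquad \Lambda_0=0. \tag{1.2}$$

The exponents are $\lambda_k=\Lambda_k(DF)-\Lambda_{k-1}(DF)$.

Let $K$ be a smooth probability density supported in the unit ball. Let $\hat A(x)$ be the matrix of linear coefficients of the polynomial $P$ of degree $s+1$ that minimizes

$$\sum_{t=1}^n|Y_t-P(X_t-x)|^2K\Big(\frac{X_t-x}{h}\Big). \tag{1.3}$$

For a $d\times k$ matrix $Y$ put $\operatorname{vol}Y=\det(Y^TY)^{1/2}$, and let $I_k$ be the first $k$ columns of the identity. The estimators are

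$$\hat\Lambda_k=\frac1n\log\operatorname{vol}\big(\hat A(X_{2n+1})\cdots\hat A(X_{n+2})I_k\big),\qquad \hat\lambda_k=\hat\Lambda_k-\hat\Lambda_{k-1}. \tag{1.4}$$

In $\hat\Lambda_k$ we use the bandwidth $h_k=n^{-1/(2s)}$ if $k\le d-2$, and $h_k=n^{-1/(2s+1)}$ otherwise. We set $\hat\Lambda_k=0$ if $k=0$ or if it is undefined.

We show that, for generic $F$ and $s\ge2d+8$, these estimators attain the rates

$$r_{n,k}=\begin{cases}n^{-1/2},&k\le d-2,\\ n^{-s/(2s+1)},&k=d-1,\\ n^{-(s-1)/(2s+1)},&k=d,\end{cases} \tag{1.5}$$

and that no estimator has a better minimax rate.

The difficulty is that $DF$ is singular on a hypersurface, the fold. The classical regularity theory of exponents assumes invariant cones (Ruelle (1979)) or invertible matrices (Le Page (1989)). For finite families with singular members, exponents can even be discontinuous (Duarte, Durães, Graxinha and Klein (2025)).

We condition on all factors of the product except two nearby blocks whose products have smooth densities. The effect of the factors between these blocks can then be bounded through their determinant, which is multiplicative. Roughly speaking, a Jacobian with small determinant $t$ contributes $\log|t|$ to $\Lambda_d$, a multiple of $|t|$ to $\Lambda_{d-1}$, and something smoother to the other sums. Differentiating twice gives the three cases of (1.5).

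Each rate is familiar for simpler functionals. The first is that of an average derivative (Härdle and Stoker (1989)), whose integration by parts we borrow. The second is that of a hypersurface integral (Chen and Gao (2025)). The third is that of a derivative in one variable (Stone (1980)). Our selection of blocks is a variant of the splitting technique of Nummelin (1978).

Section 2 studies how the exponents respond to a perturbation of the Jacobian. Section 3 derives the minimax rates and the limit distributions.

## 2 Perturbation of the exponents

### 2.1 Preliminaries

We write $|\cdot|$ for the operator norm, $\langle M,\Delta\rangle=\operatorname{tr}M^T\Delta$, and $\operatorname{cof}B=(\operatorname{adj}B)^T$ for the cofactor matrix. Thus $|\operatorname{adj}B|=\sigma_1\cdots\sigma_{d-1}$. When $d=1$, put $\sigma_0=\operatorname{adj}B=1$.

A $k$-plane is represented by a $d\times k$ matrix $V$ with orthonormal columns. The uniform law on $k$-planes is written $dV$.

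Local polynomial weights are multiples of the following test functions. For small $h>0$, an *$h$-atom at $y$* is a $C^1$ matrix function $\Theta$, supported within distance $h$ of $y$, such that

$$|\Theta|\le h^{-d},\qquad |D\Theta|\le h^{-d-1},\qquad \Big|\int\Theta\,dx\Big|\le h.$$

Throughout, $s\ge2d+8$ is an integer. Put $e_k=s$ for $k<d$ and $e_d=s-1$, so that $r_{n,k}=h_k^{e_k}$.

### 2.2 Results

**Condition 1.** For a fixed constant $L$:

i) The law of $Y_t$ given the past depends only on $X_t$, and $E[\exp(|\varepsilon_t|/L)\mid X_t]\le2$.

ii) The chain $\{X_t\}$ has a transition density $q$ with $q\ge1/L$ and $\|q\|_{C^8}\le L$.

The stationary density of $X_t$ is denoted by $p$.

**Condition 2.** The map $F_0\in C^s(\mathbb T^d,\mathbb R^d)$, with Jacobian $A_0$, satisfies:

i) At every $x$, the linear map $(\xi,P,Q)\mapsto\partial_\xi A_0+PA_0+A_0Q$ is onto $\mathbb R^{d\times d}$. Here $\xi$ is a vector and $P,Q$ are matrices.

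ii) For $B=A_0$ and $B=A_0^T$, consider the manifold $\{(x,v):B(x)v=0,\ |v|=1\}$. On it, no function $a\cdot v$ with $a\ne0$ vanishes at a point together with its first and second derivatives.

iii) At some zero of $\det A_0$ we have $(\operatorname{cof}A_0)\nabla\det A_0\ne0$.

iv) For some $N$, the map $(x_1,\dots,x_N)\mapsto A_0(x_N)\cdots A_0(x_1)$ is a submersion almost everywhere.

Part i) is the usual transversality to the sets of matrices of given rank. It makes $(x,v)\mapsto B(x)v$ a submersion at its zeros, so the set in ii) is a manifold. Points where the rank drops by more than one are allowed.

**Proposition 1.** *The maps satisfying Condition 2 are dense in $C^s$.*

In the next two theorems, $\mathcal N$ is a sufficiently small open $C^8$-ball of matrix functions centered at $A_0$. Its radius and the constants $C$ depend only on $F_0$, $L$ and $s$.

**Theorem 1.** *Assume Conditions 1 and 2, and let $A,B\in\mathcal N$.*

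*a) Given any value of $X_0$, the vector*
$$n^{-1/2}\big(\log\operatorname{vol}(B(X_n)\cdots B(X_1)I_k)-n\Lambda_k(B)\big)_{k\le d}$$
*has second moments at most $C$. If $q$ is fixed and $B=B_n\to A$ uniformly, it converges in law to $N(0,\Sigma(A))$ for any sequence of initial values. The matrix $\Sigma(A)$ is positive definite.*

*b) There are linear functionals $\ell_k$, depending on $A$ and $q$ and of norm at most $C$ on $C^1$, such that*
$$|\Lambda_k(B)-\Lambda_k(A)-\ell_k(B-A)|\le C\|B-A\|_{C^1}^{3/2}.$$

**Theorem 2.** *Assume Conditions 1 and 2, and let $A\in\mathcal N$ and $1\le k\le d$. There are functions $m_h$ such that $|\ell_k(\Theta)|\le m_h(y)$ for every $h$-atom at $y$, and the following hold.*

*a) If $k\le d-2$, then $\ell_k(\Delta)=\int\langle M_k,\Delta\rangle dx$ with $\|M_k\|_{H^1}\le C$, and $\|m_h\|_2\le Ch$.*

*b) If $k=d-1$, the same representation holds with $\|M_k\|_2\le C$. Moreover $\|m_h\|_1\le Ch$ and $\|m_h\|_2\le Ch^{1/2}$.*

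*c) If $k=d$, then $\|m_h\|_1\le C$ and $\|m_h\|_2\le Ch^{-1/2}$.*

*d) Let $k\ge d-1$ and $A=DF$ with $F\in C^s(\mathbb T^d,\mathbb R^d)$. There are maps $\delta_b$, supported on sets of measure $O(b)$, such that as $b\to0$*
$$\|\delta_b\|_{C^j}=O(b^{s-j})\quad(0\le j\le s),\qquad |\ell_k(D\delta_b)|\asymp b^{e_k}.$$

### 2.3 Proofs

Multiplying all matrix functions by one constant only shifts the exponents. We therefore assume that $|B(x)|\le1/2$ on $\mathcal N$. All products then have singular values at most one, and replacing $B$ by $A$ changes a product by at most $\|B-A\|_\infty$. Parts i)–iii) of Condition 2 hold uniformly on $\mathcal N$ once its radius is small.

**Lemma 1.** *The following bounds hold uniformly in $B\in\mathcal N$.*

*a) $\int 1\{\sigma_{d-1}(B)\le a,\ \sigma_d(B)\le b\}\,|\operatorname{adj}B|^{-2}dx\le Cab$. Hence $|\operatorname{adj}B|^{-2}\sigma_{d-1}^{-t}\sigma_d^{-t'}$ has a bounded integral for $t,t'<1$.*

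*b) If $d\ge2$, $t<1$ and $V$ is any hyperplane, then*
$$\int|\det B|^{-t}\sigma_{d-1}(BV)^{-1/8}dx\le C_t.$$
*The same holds for $B^T$.*

*c) If $a_k,\dots,a_d\in[0,1)$ have sum $a$, then for every matrix $Z$,*
$$\int\sigma_k(ZV)^{-a}dV\le C\prod_{i\ge k}\sigma_i(Z)^{-a_i}.$$

*Proof.* a) Near a point where $A_0$ has rank $d-j$, bounded row and column operations reduce $B$ to $\operatorname{diag}(I,S)$, where $S$ is a $j\times j$ Schur complement. By Condition 2 i), $x\mapsto S(x)$ is a submersion. In particular $j^2\le d$. Under Lebesgue measure, the singular values $s_i$ of $S$ have density proportional to

$$\prod_{i<l}(s_i^2-s_l^2)\le C\prod_{i<j}s_i^2\asymp|\operatorname{adj}B|^2.$$

A finite covering proves the first claim, and dyadic summation proves the second.

b) Let $u$ be a unit normal to $V$. We first note that

$$\iint|B(x)v|^{-(d-1+t)}|u\cdot v|^{-1/4}\,dv\,dx\le C_t, \tag{2.1}$$

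where $v$ ranges over the unit sphere. Indeed, near a zero of $B(x)v$ we may use its $d$ components as coordinates. By Condition 2 ii), some derivative of $u\cdot v$ of order at most two in the remaining coordinates is locally bounded away from zero. In those coordinates the set $\{|u\cdot v|\le r\}$ therefore has measure $O(r^{1/2})$. Compactness gives (2.1).

Fix $x$, let $v_i$ be the right singular vectors of $B(x)$, and put $\rho=|u\cdot v_d|+\sigma_d/\sigma_{d-1}$. Then

$$\sigma_{d-1}(BV)\ge\max(\sigma_d,\ \sigma_{d-1}|u\cdot v_d|)\ge\sigma_{d-1}\rho/2.$$

The unit vectors with $|v\cdot v_i|\le\sigma_d/(d\sigma_i)$ for all $i<d$ have measure of order $\sigma_d^{d-1}/|\operatorname{adj}B|$. They satisfy $|Bv|\le C\sigma_d$ and $|u\cdot v|\le\rho$. So (2.1) bounds $\int|\det B|^{-t}\rho^{-1/4}dx$. Part a) bounds $\int|\det B|^{-t}\sigma_{d-1}^{-1/4}dx$, and the Cauchy–Schwarz inequality gives b).

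c) Up to a constant, we may replace $V$ by a standard Gaussian matrix with columns $g_1,\dots,g_k$. The least singular value of a matrix with $k$ columns is at least $k^{-1/2}$ times the least distance from one column to the span of the others.

Given the other columns, such a distance is $|PZg_j|$, where $P$ is a projection of corank at most $k-1$. Since $\sigma_i(PZ)\ge\sigma_{i+k-1}(Z)$, it is at least

$$\max_{i\ge k}\sigma_i|z_i|\ge\prod_{i\ge k}(\sigma_i|z_i|)^{a_i/a},$$

with independent standard normal $z_i$. Finally, $E|z_i|^{-a_i}<\infty$. □

**Good blocks.** Choose a smooth $\chi:(\mathbb T^d)^N\to[0,1)$, supported where the product in Condition 2 iv) is invertible and submersive. We can make $\int(1-\chi)$ as small as we wish. We fix $\chi$ below and then shrink $\mathcal N$.

Divide the times on each side of $0$ into blocks of length $N$, separated by the single times $\pm(1+j(N+1))$, $j\ge0$. Given the chain, declare the blocks *good* independently, with probabilities given by $\chi$.

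Condition on a block being good and on the chain outside it. By a change of variables, the product $G$ of the matrices $B(X_t)$ over that block has a density with three properties:

- it is supported in a fixed compact subset of $GL_d$;
- it is bounded in $C^7$;
- it changes uniformly by $O(\|B-A\|_{C^1})$ when $B$ is replaced by $A$.

The planes spanned by $GV$ and $G^TV$ therefore have densities with the last two properties, and these densities are Lipschitz in $V$.

Let $1,\dots,t_+$ and $-t_-,\dots,-1$ be the times between $0$ and the nearest good block on each side. Let $\omega$ record these times and the values of the chain at them. Put

$$\Pi_+=A(X_{t_+})\cdots A(X_1),\qquad \Pi_-^B=B(X_{-1})\cdots B(X_{-t_-}).$$

The law of $(X_0,\omega)$ has the form $w(x,\omega)\,dx\,\mathsf P(d\omega)$, where $w=q(X_{-1},x)q(x,X_1)$. Under $\mathsf P$ the past is stationary, and the future is an independent chain started from a uniform $X_1$.

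Set $\theta=19/20$ and $\alpha=1/10$. For $d\ge2$ we can choose $\chi$ so that, for every matrix $Z$,

$$\int|\det\Pi_+\Pi_-^B|^{-\theta}\,\sigma_{d-1}(\Pi_+Z\Pi_-^B)^{-\alpha}\,d\mathsf P\le C\sigma_{d-1}(Z)^{-\alpha}. \tag{2.2}$$

To see this, use $\sigma_{d-1}(\Pi Z)\ge\sigma_{d-1}(\Pi V)\sigma_{d-1}(Z)$, where $V$ consists of the leading $d-1$ left singular vectors of $Z$. Apply this once for $\Pi_+$ and once, after transposition, for $\Pi_-^B$. Next, $\sigma_{d-1}(\Pi V)$ is at least the product of the least singular values of the factors on the successive images of $V$.

We can now integrate one factor at a time, starting with the outermost. Lemma 1 b) bounds each integral even when the integrand is raised to the power $1.02$. By Hölder's inequality, a bad block and its adjoining single time contribute a factor of at most $1/2$ if $\int(1-\chi)$ is small. Summing over the numbers of bad blocks proves (2.2).

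**Proof of Theorem 1 a).** Consider the chain formed by $X_t$ and the complete flag transported by $B(X_t)\cdots B(X_1)$. We first verify Doeblin's condition, uniformly on $\mathcal N$. Since $q\ge1/L$, it is enough to do so for independent uniform $X_t$.

Let $\mathcal O$ be the open set on which a good product for $A_0$ has positive density. It contains a matrix whose eigenvalues have arguments in $\pi\mathbb Q$. Some power of this matrix has positive eigenvalues. By openness, some $\mathcal O^l$ contains a matrix $\Pi_1$ with distinct positive eigenvalues.

The attracting flag of $\Pi_1$ has an open dense basin, and every flag is sent into that basin by some element of $\mathcal O$. By compactness, a fixed number of steps brings every flag close to the attracting flag, with probability bounded below. One more block gives a density bounded below on a fixed open set of flags, and one more step gives a common component for the pair. These bounds persist for $B$ near $A_0$. The chain is thus uniformly geometrically ergodic.

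Let $T_B$ be the induced transition operator on pairs (point, $k$-plane), and let $\nu_B$ be its stationary law. The function

$$r(x,V)=\int q(x,y)\log\operatorname{vol}(B(y)V)\,dy$$

is bounded by Lemma 1 a). For $Y$ of rank $k$ define

$$U(x,Y)=\log\operatorname{vol}Y+\sum_{j\ge0}\big(T_B^jr-\nu_B(r)\big)(x,\operatorname{span}Y).$$

The series is uniformly bounded, and

$$\int q(x,y)U(y,B(y)Y)\,dy=U(x,Y)+\nu_B(r). \tag{2.3}$$

Hence the log-volume after $n$ steps equals $n\nu_B(r)$, plus a bounded term, plus a martingale. Its increments have bounded conditional moments of every order. Applying this to the coordinate planes shows that $\nu_B(r)=\Lambda_k(B)$, and the moment bound follows.

By uniform ergodicity of the flag chain, the averaged conditional covariances of these $d$ martingales are within $O_P(n^{-1/2})$ of their stationary mean $\Sigma(B)$. For a stationary $X_0$, the normalized log-volumes of length $j$ have covariance $\Sigma(B)+O(j^{-1/2})$. For fixed $j$ this covariance is continuous in $B$, by uniform integrability. Thus $\Sigma(B_n)\to\Sigma(A)$, and the martingale central limit theorem applies (Hall and Heyde (1980), Corollary 3.1).

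Suppose that $a^T\Sigma(A)a=0$. Then the corresponding stationary martingale vanishes. So, for some initial flag, $\sum_ka_k(\log\operatorname{vol}_k-n\Lambda_k)$ is bounded over almost all products of all lengths, and by continuity over all invertible ones.

Apply this to products $\Pi_1^j\Pi_0$ as above, where $\Pi_0$ sends the flag into the basin of $\Pi_1$. We find that $\sum_ka_k\log(\mu_1\cdots\mu_k)$ is constant as the eigenvalues $\mu_1>\dots>\mu_d$ of $\Pi_1$ range over an open set. Hence $a=0$. □

**Proof of Theorem 1 b) for $k<d$.** Put $\Delta=B-A$ and $\eta=\|\Delta\|_{C^1}$. Let $U$ be the function (2.3) for $A$, and let $V_t$ be the stationary plane process for $B$. By stationarity,

$$\Lambda_k(B)-\Lambda_k(A)=E\big[U(X_0,B(X_0)V_{-1})-U(X_0,A(X_0)V_{-1})\big]. \tag{2.4}$$

We express both the incoming plane and $U$ through the nearest good blocks. Given $(X_0,\omega)$, the plane $V_{-1}$ is spanned by $\Pi_-^BV$. Here $V$ has a density $f^B$ that is bounded in $C^7$ and depends only on $X_{-t_-}$.

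On the other side, stop the martingale given by (2.3) at the end of the first good block. This gives

$$U(x,Y)=E[U_\omega(\Pi_+Y)\mid X_0=x]+c(x),$$

where $U_\omega(Y)$ is the average of $U(X_{t_++N},GY)$ over that block. We claim that, up to an additive constant,

$$U_\omega(Y)=\int\log|\det W^TY|\,g(W)\,dW, \tag{2.5}$$

where $g$ is a probability density that is bounded in $C^6$ and depends only on $X_{t_+}$.

Indeed, $U(x,Y)$ is the uniform limit of $E_x\log\operatorname{vol}(\Pi_jY)-j\Lambda_k(A)$, where $\Pi_j$ is the product of the next $j$ matrices. Also $\log\operatorname{vol}Y=\int\log|\det W^TY|\,dW+\text{const}$. So (2.5) holds for the $j$th approximation, with $g$ the density of the span of $G^T\Pi_j^TW$. These densities are bounded in $C^7$, and a subsequence converges in $C^6$. This proves the claim.

By rotation, (2.5) is $C^2$ on orthonormal frames. It also satisfies $U_\omega(YR)=U_\omega(Y)+\log|\det R|$. Hence

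$$|D^jU_\omega(Y)|\le C\sigma_k(Y)^{-j},\qquad j=1,2. \tag{2.6}$$

Let $\delta=|Y'-Y|$ and $H=\sigma_k(Y)^{-3/2}+\sigma_k(Y')^{-3/2}$. Then

$$\begin{aligned}|DU_\omega(Y')-DU_\omega(Y)|&\le C\delta^{1/2}H,\\ |U_\omega(Y')-U_\omega(Y)-DU_\omega(Y)(Y'-Y)|&\le C\delta^{3/2}H.\end{aligned} \tag{2.7}$$

For $\delta\le\sigma_k(Y)/2$ these follow from Taylor's formula. Otherwise they follow from (2.6) and the inequality $\log(\operatorname{vol}Y'/\operatorname{vol}Y)\le k\delta/\sigma_k(Y)$, used in both directions.

We next show that

$$\|f^B-f^A\|_\infty\le C\eta^{1/2}. \tag{2.8}$$

Let $\phi(x,V)$ be bounded and Lipschitz in $V$. Up to the end of the first good block, the distance between two planes grows by a factor of at most $C/|\det\Pi_+|$. That block converts a bound on their distance into a bound in total variation. By (2.2), the functions $T_A^j\phi$ are therefore $\theta$-Hölder in $V$, uniformly in $j$.

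Lemma 1 a) now gives $|(T_B-T_A)T_A^j\phi|\le C\eta^\theta$. Summing over $j\le C\log(1/\eta)$ and using geometric ergodicity yields $|\nu_B(\phi)-\nu_A(\phi)|\le C\eta^{1/2}$. Each value of $f^B$ is the $\nu_B$-integral of such a $\phi$, which itself changes by $O(\eta)$ when $B$ is replaced by $A$. This proves (2.8).

Write $\Pi_-=\Pi_-^A$, and define

$$\begin{aligned}\Psi_\omega(Z)&=\int U_\omega(ZV)f^A(V)\,dV,\\ M_k(x)&=\int w(x,\omega)\,\Pi_+^T\,\nabla\Psi_\omega(\Pi_+A(x)\Pi_-)\,\Pi_-^T\,d\mathsf P.\end{aligned} \tag{2.9}$$

The right side of (2.4) equals

$$\iiint\big[U_\omega(\Pi_+B\Pi_-^BV)-U_\omega(\Pi_+A\Pi_-^BV)\big]f^B(V)\,w\,dV\,d\mathsf P\,dx.$$

Linearize the bracket, replace $\Pi_-^B$ by $\Pi_-$, and replace $f^B$ by $f^A$. The result is $\ell_k(\Delta)=\int\langle M_k,\Delta\rangle dx$.

By (2.6)–(2.8), the error is at most $C\eta^{3/2}$ times integrals of $\sigma_k(ZV)^{-3/2}$, where $Z$ is one of the three products involved. Lemma 1 c) gives

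$$\int\sigma_k(ZV)^{-3/2}dV\le C(\sigma_k\sigma_{k+1})^{-3/4}\le C|\det Z|^{-3/4}. \tag{2.10}$$

This is integrable in $(x,\omega)$ by Lemma 1 a) and (2.2). The same bound shows that $\|M_k\|_1\le C$. □

**Proof of Theorem 1 b) for $k=d$.** Here $\Lambda_d(B)=\int p\log|\det B|\,dx$. By Condition 2 i), we can write $\Delta=\partial_\xi A+PA+AQ$, where $\xi,P,Q$ are linear in $\Delta(x)$ with coefficients bounded in $C^7$. Define

$$\ell_d(\Delta)=\int\big\{p\operatorname{tr}(P+Q)-\operatorname{div}(p\xi)\log|\det A|\big\}dx. \tag{2.11}$$

We may assume that $\eta$ is small. The function $B'(x)=(I+P)A(x+\xi)(I+Q)$ is within $C\eta^2$ of $B$. Therefore

$$|\Lambda_d(B)-\Lambda_d(B')|\le C\eta^{3/2}\int\big\{\sigma_d(B)^{-3/4}+\sigma_d(B')^{-3/4}\big\}dx\le C\eta^{3/2}.$$

Interpolation gives $\|\xi\|_{C^2}\le C\eta^{1/2}$. So the image of $p$ under $x\mapsto x+\xi(x)$ has density $p-\operatorname{div}(p\xi)+O(\eta^{3/2})$. It follows that $\Lambda_d(B')=\Lambda_d(A)+\ell_d(\Delta)+O(\eta^{3/2})$. □

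The case $k=d-1$ of Theorem 2 requires the exact form of the singularity of $\Psi_\omega$.

**Lemma 2.** *Let $k=d-1\ge1$ and $|Z|\le1$. On $\{\det Z\ne0\}$, the gradient of $\Psi_\omega$ is locally Lipschitz, and*
$$|D^j\Psi_\omega(Z)|\le C\sigma_{d-1}(Z)^{-j},\qquad j=1,2,$$
*where for $j=2$ the left side denotes the local Lipschitz constant. Near a matrix $Z_0$ of rank $d-1$,*
$$\Psi_\omega(Z)=\gamma(Z)|\det Z|+R(Z),$$
*with $\gamma\ge0$ and $\gamma,R\in C^{1,1}$. If $f^A$ is positive at a hyperplane containing $\ker Z_0$, and $g$ is positive at a hyperplane containing $\ker Z_0^T$, then $\gamma(Z_0)>0$.*

*Proof.* First let $f,g$ be $C^4$ functions on a line, with fixed compact support. We claim that on bounded intervals

$$\iint\log|ab+z|\,f(a)g(b)\,da\,db=\pi^2f(0)g(0)|z|+R(z), \tag{2.12}$$

where $\|R\|_{C^{1,1}}\le C\|f\|_{C^4}\|g\|_{C^4}$. With $\hat g(u)=\int e^{iub}g(b)db$, the second derivative of the left side has Fourier transform

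$$\pi\int f(u/\xi)\hat g(u)\,du=2\pi^2f(0)g(0)+\frac{c\,\xi}{1+\xi^2}+O\Big(\frac1{1+\xi^2}\Big).$$

The last two terms are transforms of bounded functions, which proves (2.12).

If $y,z$ are unit normals to the hyperplanes $V,W$, then $|\det W^TZV|=|z^T(\operatorname{cof}Z)y|$. Give the normals random signs and independent smoothly distributed lengths in $[1,2]$. This changes $\Psi_\omega$ by a constant, and turns $f^A$ and $g$ into compactly supported $C^6$ densities on $\mathbb R^d$.

After rotations, take the base point to be $Z_0=\operatorname{diag}(S,\sigma_d)$, where $S=\operatorname{diag}(\sigma_1,\dots,\sigma_{d-1})$. Put $\sigma=\sigma_{d-1}$ and $J=\sigma S^{-1}$, so that $|J|\le1$. For small $E$ and $H=I+E_{11}J$,

$$Z_0+\sigma E=\begin{pmatrix}H&0\\E_{21}J&1\end{pmatrix}\begin{pmatrix}S&0\\0&\sigma\tau\end{pmatrix}\begin{pmatrix}I&JH^{-1}E_{12}\\0&1\end{pmatrix},$$

where $\tau=\sigma_d/\sigma+E_{22}-E_{21}JH^{-1}E_{12}$. The outer factors and $\tau$ are smooth in $E$, with bounds that do not depend on $Z_0$.

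Absorb the cofactor matrices of the outer factors into the two densities. This gives densities $f_E,g_E$ that are $C^2$ in $E$ with values in $C^4$. Writing $y=(y',y_d)$ and $z=(z',z_d)$, we obtain

$$\Psi_\omega(Z_0+\sigma E)=\text{const}+\iint\log|y_dz_d+\tau\,z'^TJy'|\,f_E(y)g_E(z)\,dy\,dz.$$

By (2.12), the last integral is a function bounded in $C^{1,1}$ plus

$$\pi^2|\tau|\iint|z'^TJy'|\,f_E(y',0)\,g_E(z',0)\,dy'dz'.$$

Since $|\tau|$ is a smooth positive multiple of $|\det Z|$, all the assertions follow. □

**Proof of Theorem 2.** Put $Z=\Pi_+A(x)\Pi_-$, and note that $\sigma_d(Z)\le\sigma_d(A(x))$.

a) Use (2.6) and Lemma 1 c) with $a_{d-2}=a_{d-1}=\theta$ and $a_d=\alpha$. These exponents sum to $2$, so

$$\begin{aligned}|D\Psi_\omega(Z)|+|D^2\Psi_\omega(Z)|&\le C|\det Z|^{-\theta}\sigma_d(Z)^{\theta-\alpha}\\&\le C|\det\Pi_+\Pi_-|^{-\theta}\,|\operatorname{adj}A|^{-\theta}\sigma_d(A)^{-\alpha}.\end{aligned}$$

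The factor depending on $x$ is in $L^2$ by Lemma 1 a).

By (2.7) and (2.10), $\nabla\Psi_\omega$ is continuous at matrices of rank at least $d-1$. Almost every line parallel to an axis avoids the set where $A$ has smaller rank. By Sard's theorem, almost every such line meets $\{\det A=0\}$ in finitely many points.

The integrand in (2.9) is thus absolutely continuous on almost all these lines, and its $H^1$ norm is at most $C|\det\Pi_+\Pi_-|^{-\theta}$. By (2.2), $\|M_k\|_{H^1}\le C$. Poincaré's inequality lets us take for $m_h(y)$ the average of $Ch(|M_k|+|DM_k|)$ over the ball of radius $h$ about $y$.

b) We have

$$\sigma_{d-1}(Z)\ge\frac{|\det Z|}{\sigma_d(Z)}\ge|\det\Pi_+\Pi_-|\,|\operatorname{adj}A|,\qquad \sigma_{d-1}(Z)^2\ge|\det Z|.$$

Combining each inequality with (2.2) gives

$$\begin{aligned}\int\sigma_{d-1}(Z)^{-21/20}d\mathsf P&\le C|\operatorname{adj}A|^{-21/20},\\ \int\sigma_{d-1}(Z)^{-2}d\mathsf P&\le C\sigma_{d-1}(A)^{-\alpha}|\det A|^{-\theta}.\end{aligned} \tag{2.13}$$

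Write $Q(x)=\sigma_{d-1}(A)^{-\alpha}|\det A|^{-\theta}$. By Lemma 2, off the fold we have $|M_k|\le C|\operatorname{adj}A|^{-1}$ and $|M_k|+|DM_k|\le CQ$. In particular, $M_k\in L^2$.

Fix a large constant $C_1$. Where $\sigma_d(A(y))\le C_1h$, take for $m_h(y)$ the local average of $C|M_k|$. By Lemma 1 a), this region contributes $O(h)$ to both $\|m_h\|_1$ and $\|m_h\|_2^2$.

Elsewhere, each singular value varies by a bounded factor over the ball, and we take $m_h=C\min(|\operatorname{adj}A|^{-1},hQ)$. Both $Q$ and $Q|\operatorname{adj}A|^{-1}$ are integrable by Lemma 1 a). This region therefore also contributes $O(h)$ to both quantities.

c) The logarithm of the modulus of a polynomial has bounded mean oscillation (Stein (1993), Chapter IV). By the charts in Lemma 1 a), so does $\log|\det A|$. Subtracting its local mean in (2.11) gives $|\ell_d(\Theta)|\le C/h$ for every atom.

Away from the fold, $\ell_d(\Theta)=\int p\operatorname{tr}(A^{-1}\Theta)\,dx$. This is $O(h\sigma_d^{-2})$ when $\sigma_d(A(y))>C_1h$. So we may take $m_h=Ch(h+\sigma_d)^{-2}$. Since $\{\sigma_d\le b\}$ has measure $O(b)$, both bounds follow.

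d) *The jump of $M_{d-1}$.* Let $d\ge2$, and let $A(x_0)$ have rank $d-1$. The first bound in (2.13) gives uniform integrability near $x_0$. By Lemma 2, $M_{d-1}$ has limits at $x_0$ from the sides $\det A>0$ and $\det A<0$. Their difference is

$$\Gamma(x_0)\operatorname{cof}A(x_0),\qquad \Gamma(x_0)=2\int w\,\gamma\,|\det\Pi_+\Pi_-|\,d\mathsf P\ge0.$$

We show that $\Gamma(x_0)>0$. Let $v_0$ span $\ker A(x_0)$. By Condition 2 i) and ii), the closed set $\{x:\operatorname{adj}A(x)v_0=0\}$ has zero $(d-1)$-dimensional measure, so its complement is connected. The entries of $\operatorname{adj}DF$ are divergences of periodic fields and have mean zero. Hence for every $u\ne0$ there is an $x$ in this complement with $u^T\operatorname{adj}A(x)v_0=0$.

Moving $x$ and $u$ slightly, we may also assume that $A(x)$ is invertible. Then $A(x)$ maps $u^\perp$ to a hyperplane containing $v_0$.

Since $\chi<1$, exactly one bad block can precede time $0$, with arbitrary values. Fix the values $X_{-t_-},\dots,X_{-2}$, with invertible matrices. Their product maps $\{f^A>0\}$ onto a nonempty open set of hyperplanes. By the preceding argument, for a nonempty open set of values of $X_{-1}$, the density $f^A$ is positive at a hyperplane containing $\Pi_-^{-1}v_0$.

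The transposed argument applies to $g$. Lemma 2 and the independence of past and future under $\mathsf P$ give $\Gamma(x_0)>0$.

*The perturbation.* Now let $d\ge1$, and put $t=\det A$. By Condition 2 iii), there is a vector $a$ such that $J=a^T(\operatorname{cof}A)\nabla t/|\nabla t|$ is positive near some point of the fold. Let $\zeta\ge0$ be a smooth cutoff, supported in that neighborhood and positive at the point.

Let $t_b$ be a symmetric mollification of $t$ at scale $b$. Then $t_b=t+O(b^2)$ in $C^1$, the functions $t_b$ are bounded in $C^{s-1}$, and $\|t_b\|_{C^s}=O(1/b)$. For a smooth compactly supported $\phi\ge0$, put

$$\delta_b=b^s\phi(t_b/b)\,\zeta\,a.$$

This has the required norms and support.

For $k=d-1$, choose $\phi(0)=1$. Integrating across the fold gives

$$b^{-s}\ell_{d-1}(D\delta_b)\to-\int_{t=0}\zeta\,\Gamma J\,dS\ne0.$$

For $k=d$, choose a nonzero $\phi$ supported in $(1,2)$. Then

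$$b^{1-s}\ell_d(D\delta_b)\to\int\frac{\phi(u)}{u^2}du\int_{t=0}\zeta\,pJ\,dS\ne0.\qquad\square$$

**Proof of Proposition 1.** We use Thom's jet transversality theorem (Golubitsky and Guillemin (1973), Chapter II). It gives i) for a residual set of smooth maps. It also shows that a residual set avoids any given semialgebraic set of jets of codimension greater than $d$.

Part ii) is trivial for $d=1$. Let $d\ge2$, and suppose that i) holds but ii) fails at $(x_0,v)$. By Lagrange's rule there is $w\ne0$ with $a=B(x_0)^Tw$ and

$$B(x_0)v=0,\qquad D_x(w^TBv)(x_0)=0.$$

For fixed $v,w$, these are $2d$ independent conditions on the first and second derivatives of $F_0$.

In addition, the Hessian of $w^T(B(x)-B(x_0))v$ vanishes on the tangent space of the manifold. If $B(x_0)$ has rank $m$, this tangent space projects onto an $m$-dimensional space of $x$-directions. The $xx$-block of the Hessian ranges over all quadratic forms as the third derivatives of $F_0$ vary. So we obtain at least $m(m+1)/2$ further conditions.

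Since $(d-m)^2\le d$, we have $m\ge d/2$. The directions of $v$ and $w$ account for $2d-2$ parameters. The bad jets therefore have codimension at least

$$2+m(m+1)/2>2m\ge d.$$

Thus i) and ii) hold on a dense set, and by compactness this set is open.

Since $\int\det DF_0=0$, part i) gives a point of rank $d-1$. If $v,w$ span the kernel and cokernel there, iii) reads $w^TD^2F_0[v,v]\ne0$. A small change of second derivatives achieves this, and the property is open.

Finally, take $N=d^2$ distinct points at which $A_0$ is invertible. The matrices $\partial_1A_0$ at these points can be varied freely without changing $A_0$ there. So a small change makes the product map a submersion at this $N$-tuple. Now approximate by a trigonometric polynomial. By analyticity, its product map is a submersion almost everywhere. □

## 3 Minimax rates and asymptotic normality

### 3.1 Main results

**Condition 3.** The set $\mathcal B$ is a nonempty open ball in $C^s$, where $s\ge2d+8$. For some $F_0$ satisfying Condition 2, the Jacobians of all maps in $\mathcal B$ lie in the ball concentric with $\mathcal N$ of half its radius.

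By Proposition 1, for each $L$ the union of these balls is open and dense in $C^s$. Let $\mathcal P$ be the set of laws (1.1) that satisfy Condition 1 and have $F\in\mathcal B$.

**Theorem 3.** *Assume Condition 3, and let $L$ exceed a constant depending only on $d$. For every $1\le k\le d$, with $r_{n,k}$ given by (1.5),*

$$\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{\mathcal P}P\big(|\hat\lambda_k-\lambda_k|>Cr_{n,k}\big)=0.$$

*Moreover, for some $c>0$,*

$$\liminf_{n\to\infty}\inf_{T_n}\sup_{\mathcal P}P\big(|T_n-\lambda_k|>cr_{n,k}\big)>0,$$

*where the infimum is over all estimators based on $Y_0,\dots,Y_{2n}$.*

*If $L$ is so large that $\mathcal P$ contains all models with $F\in\mathcal B$ and independent $N(0,I)$ noise, then for $k\ge d-1$ the lower bound holds within that submodel.*

**Theorem 4.** *Assume Condition 3, and fix a law in $\mathcal P$.*

*a) If $d\ge3$, then*
$$\sqrt n\,(\hat\lambda_k-\lambda_k)_{k\le d-2}\xrightarrow{\mathcal L}N(0,\Omega),$$
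*where $\Omega$ is positive definite. The limiting covariance of $\sqrt n\,\hat\Lambda_j$ and $\sqrt n\,\hat\Lambda_k$, for $j,k\le d-2$, is*
$$\Sigma_{jk}(DF)+E\big[\psi_j(X_1)^T\varepsilon_1\varepsilon_1^T\psi_k(X_1)\big],\qquad \psi_k=-(\operatorname{div}M_k)/p,$$
*with the divergence taken row by row.*

*b) If $k\ge\max(1,d-1)$, there are constants $s_{n,k}\asymp r_{n,k}$ such that*
$$(\hat\lambda_k-\lambda_k)/s_{n,k}\xrightarrow{\mathcal L}N(0,1).$$

**Remark 1.** The rate for $\lambda_k$ depends on the dimension only through $d-k$. The two slow rates hold on every ball allowed by Condition 3, however small, so they describe typical maps. Neither carries a logarithmic factor.

**Remark 2.** The proofs use periodicity, noise in every coordinate, and a known $s$. They do not cover delay embeddings of scalar series. We do not claim that the bound $s\ge2d+8$ or the asymptotic variances are the best possible.

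**Example 1.** a) Divide the record into a fixed number $J\ge2$ of equal stretches, separated by gaps whose lengths tend to infinity. Compute $\hat\lambda_k$ on each. By Theorem 4 and uniform ergodicity, the $t$-statistic of the $J$ values, centered at $\lambda_k$, converges to $t_{J-1}$. This device, for which see Ibragimov and Müller (2010), gives pointwise asymptotic confidence intervals for every exponent without estimating a variance.

b) Write $\Lambda_j=\Lambda_j(DF)$, and suppose that $\Lambda_j>0>\Lambda_{j+1}$. The Lyapunov dimension is $j+\Lambda_j/|\lambda_{j+1}|$. By the delta method, its plug-in estimator is asymptotically normal at rate $r_{n,j+1}$. This is the parametric rate whenever that dimension is below $d-2$.

### 3.2 Proofs of Theorems 3 and 4

Fix $k$, and write $h=h_k$ and $A=DF$. Let $z(u)$ be the vector of monomials of degree at most $s+1$, and let $E_1$ be the matrix that selects the linear ones. Put

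$$S_h(x)=\int K(u)z(u)z(u)^Tp(x+hu)\,du,$$

$$\kappa_h(x,u)=K(u)\,p(x+hu)\,E_1^TS_h(x)^{-1}z(u).$$

The kernel $\kappa_h$ is bounded in $C^2$, uniformly in $h$. It satisfies $\int\kappa_hu^Tdu=I$, and its other moments of order at most $s+1$ vanish. The population version of (1.3) is

$$\bar A[F](x)=h^{-1}\int F(x+hu)\kappa_h(x,u)^Tdu.$$

**Linearization.** Put $a_n=(\log n/(nh^d))^{1/2}$. Then

$$h^s\le a_n\le h^{s-d/2}(\log n)^{1/2}.$$

Consider a kernel average $(nh^d)^{-1}\sum_t\phi((X_t-x)/h)$ with $\phi$ smooth and compactly supported. It is within $O_P(a_n)$ of its mean, uniformly in $x$ and over $\mathcal P$. The same holds when the summands are multiplied by $\varepsilon_t$. It also holds when they are multiplied by $h^{-s}(F-P_x)(X_t)$, where $P_x$ is the Taylor polynomial of $F$ of degree $s-1$ at $x$.

To verify these standard bounds, use uniform ergodicity to write each centered sum as a martingale plus a telescoping term. The conditional variances are $O(h^{-d})$. Bernstein's martingale inequality on a polynomially fine grid then gives the claim.

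The fit reproduces polynomials. So, to compute derivatives of $\hat A-A$ at $x_0$, we may subtract $P_{x_0}(X_t)$ from the responses. Each differentiation costs a factor $h^{-1}$, and therefore

$$\|\hat A-A\|_{C^j}=O_P(h^{-1-j}a_n),\qquad j\le8. \tag{3.1}$$

Now replace the empirical design matrix and the average of the Taylor remainders by their means. This gives, in $C^1$,

$$\hat A(x)=\bar A[F](x)+\frac1{nh^{d+1}}\sum_{t=1}^n\frac{\varepsilon_t}{p(X_t)}\,\kappa_h\Big(x,\frac{X_t-x}h\Big)^T+O_P(h^{-2}a_n^2). \tag{3.2}$$

Since $s\ge2d+8$, (3.1) shows that $\hat A\in\mathcal N$ with probability tending to one. Also, both $h^{-2}a_n^2$ and $(h^{-2}a_n)^{3/2}$ are $o(h^s)$. Theorem 1 b) yields, uniformly over $\mathcal P$,

$$\hat\Lambda_k-\Lambda_k(A)=\big\{\hat\Lambda_k-\Lambda_k(\hat A)\big\}+\frac1n\sum_{t=1}^n\psi_{k,h}(X_t)^T\varepsilon_t+\beta_h(F)+o_P(h^s). \tag{3.3}$$

Here $\beta_h(F)=\ell_k(\bar A[F]-DF)$, and $\psi_{k,h}$ is defined by

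$$p(y)\,\psi_{k,h}(y)^Ta=h^{-d-1}\ell_k\Big(x\mapsto a\,\kappa_h\big(x,(y-x)/h\big)^T\Big),\qquad a\in\mathbb R^d.$$

Because $\int\kappa_h\,du=0$, the test function is a multiple of an atom. Hence $|\psi_{k,h}|\le Cm_h/h$, and Theorem 2 gives

$$n^{-1/2}\|\psi_{k,h}\|_2\le Cr_{n,k}. \tag{3.4}$$

**Bias.** Regard $\beta_h$ as a linear functional, with $\ell_k$ and $\kappa_h$ held fixed. For a smooth map $H$, Taylor's formula expresses $\bar A[H](x)-DH(x)$ as

$$h^{s-1}\sum_{|\mu|=s}\frac s{\mu!}\int_0^1(1-\tau)^{s-1}\int\partial^\mu H(x+\tau hu)\,u^\mu\kappa_h(x,u)^T\,du\,d\tau.$$

Substitute $y=x+\tau hu$. Since $\int u^\mu\kappa_h\,du=0$, the inner integral is an integral over $y$ of $\tau h$-atoms, with coefficients bounded by $C\|H\|_{C^s}$. The $L^1$ bounds of Theorem 2 give

$$|\beta_h(H)|\le Ch^{e_k}\|H\|_{C^s}. \tag{3.5}$$

By density, this holds for all $H\in C^s$. For smooth $H$, the vanishing moments also give $\beta_h(H)=O(h^{s+1})$. Together with (3.5), this shows that $\beta_h(F)=o(r_{n,k})$ for each fixed $F\in C^s$.

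**Upper bound.** Condition on $Y_0,\dots,Y_n$. By Theorem 1 a), the first term of (3.3) is $O_P(n^{-1/2})$. With (3.4) and (3.5), we obtain $\hat\Lambda_k-\Lambda_k(A)=O_P(r_{n,k})$, uniformly over $\mathcal P$. Since $r_{n,k}$ is nondecreasing in $k$, taking differences proves the first assertion of Theorem 3.

**Lower bounds.** It suffices to find two laws in $\mathcal P$ with bounded Kullback–Leibler divergence whose values of $\lambda_k$ differ by a positive multiple of $r_{n,k}$ (Tsybakov (2009), Theorem 2.2).

Let $F$ be the center of $\mathcal B$. Take independent noise, distributed as the sum of a standard normal vector and an independent uniform vector on $[-1/2,1/2]^d$. Then $q\equiv1$ for every mean function, and Condition 1 holds once $L$ exceeds a constant depending on $d$. The divergence between the models with means $F$ and $F+\delta$ is $O(n\|\delta\|_2^2)$.

For $k\le d-2$, take $\delta=n^{-1/2}F$. This increases every exponent by $\log(1+n^{-1/2})$.

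For $k\ge d-1$, take $\delta=c_0\delta_b$ from Theorem 2 d), with $b=h_k$. Choose $c_0$ small enough that $F+\delta\in\mathcal B$. Then $n\|\delta\|_2^2=O(nb^{2s+1})=O(1)$.

The remainder in Theorem 1 b) is $O(b^{3(s-2)/2})=o(b^s)$. So $\Lambda_k$ changes by an amount of exact order $b^{e_k}=r_{n,k}$.

The change in $\Lambda_{k-1}$ is of smaller order. It is zero if $k=1$. Otherwise, its linear term is $O(\|\delta\|_2)=O(b^{s+1/2})$ for $k=d-1$, by Theorem 2 a). For $k=d$ the linear term is $O(\|D\delta\|_2)=O(b^{s-1/2})$, by Theorem 2 b). Thus $\lambda_k$ changes by an amount of order $r_{n,k}$, as required.

With Gaussian noise the divergence is again bounded. Now $q$ changes to a kernel $q'$ with $|q'-q|(x,y)\le C|\delta(x)|$. Let $U$ be the function (2.3) for $q$ and $B=D(F+\delta)$, and let $\nu'$ be the stationary law for $q'$ and $B$. The additional change in each $\Lambda_j$ is

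$$\iint(q'-q)(x,y)\,U(y,B(y)V)\,dy\,\nu'(dx,dV)=O(\|\delta\|_1)=O(b^{s+1}).$$

This is negligible, and the proof of Theorem 3 is complete. □

**Normality for $k\le d-2$.** We have $\psi_{k,h}\to\psi_k$ in $L^2$. For smooth $M_k$ this follows from Taylor's formula and the moments of $\kappa_h$. It extends to $M_k\in H^1$ because $\|\psi_{k,h}\|_2\le C\|M_k\|_{H^1}$.

The sum in (3.3) is therefore asymptotically equivalent to a stationary ergodic martingale, jointly in $k\le d-2$. That martingale is a function of $Y_0,\dots,Y_n$. Given these variables, the first term of (3.3) has the limit in Theorem 1 a). The two limits are thus independent, and the bias is negligible. Positive definiteness follows from that of $\Sigma(A)$, since taking differences is an invertible linear map. This proves Theorem 4 a).

**Normality for $k\ge d-1$.** The first term of (3.3), the bias, and the error of $\hat\Lambda_{k-1}$ are all $o_P(r_{n,k})$. Put

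$$s_{n,k}^2=n^{-1}E\big(\psi_{k,h}(X_1)^T\varepsilon_1\big)^2.$$

The noise has conditional density at most $L$ and uniformly bounded moments. Its conditional covariance is therefore bounded above and below, and $s_{n,k}\asymp n^{-1/2}\|\psi_{k,h}\|_2$.

For a lower bound on this norm, take $b=Rh$ with $R$ large and fixed. By Theorem 2 d) and (3.5),

$$\Big|\int\psi_{k,h}^T\delta_b\,p\,dx\Big|=|\ell_k(D\delta_b)+\beta_h(\delta_b)|\ge c\,h^{e_k}.$$

Since $\|\delta_b\|_2=O(n^{-1/2})$, this and (3.4) give $s_{n,k}\asymp r_{n,k}$.

Finally, $\ell_k$ is bounded on $C^1$, so $\|\psi_{k,h}\|_\infty^4=O(h^{-4d-8})=o(n)$. This gives Lyapunov's condition. With uniform ergodicity, it also gives convergence of the normalized conditional variances to one. The martingale central limit theorem proves Theorem 4 b). □
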